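\documentclass{article}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newenvironment{proof}{\noindent{\sf Proof.}}{\hfill$\boxtimes$\medskip}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\K}{{\sf K}}
\newcommand{\N}{{\sf N}}
\newcommand{\Hh}{{\sf H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\dom}{\mathrm{dom}\,}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\Cl}{\mathrm{Cl}}
\newcommand{\lst}{\mathrm{list}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\id}{\mathit{id}}
\newcommand{\res}{{\upharpoonright}}

\begin{document}
\title{Knowing How Without Telling Everyone:\\ \Large A Decidable Logic of Memoryless Protocols with Safety Goals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A coalition whose members do not pool their information must follow a protocol, and a protocol that succeeds in one state might be unsafe in another. The article extends Naumov and Tao's logic of know-how by a modality asserting that a memoryless protocol meets a requirement under a specified pattern of information sharing. Requirements are built with conjunction, disjunction, distributed knowledge, next-step operators, and greatest fixed points. The modality itself can be freely negated and nested. The main result is that, for each fixed finite nonempty set of agents, validity over all epistemic transition systems, including infinite and nondeterministic ones, is decidable and 2NEXPTIME-complete. The same holds for each fixed finite domain of two or more choices. The proof uses the Graham--Rothschild theorem to show that combining protocols by priority is a complete method of inference.
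\end{abstract}

\section{Introduction}

Operators $a$ and $b$ control two valves of a tank. If both valves open, the tank vents. If only one opens, a pipe bursts. Venting is safe only when the pressure is high. Each operator has her own alarm, and the alarm of $b$ is unreliable. In state $w_0$ the pressure is normal and no alarm rings. In state $w_1$ it is high and only the alarm of $a$ rings. In state $w_2$ it is high and both ring. Do the operators know how to vent the tank safely in state $w_2$?

In the logic of Naumov and Tao~\cite{nt18} they do: both should open. Yet no standing instructions are safe in all three states and vent the tank in $w_2$. Operator $b$ must keep her valve closed in $w_0$, and hence in $w_1$, which looks the same to her. Then $a$ must keep hers closed in $w_1$, and hence in $w_2$. This is a small instance of the coordinated attack problem~\cite{hm90}. The difficulty disappears if an inspector $c$, who sees the pressure gauge but controls no valve, reports to $b$.

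Naumov and Tao leave two subjects for future work: know-how based on common knowledge, and coalitions in which some members contribute only information. The example involves both. In this article we give a logic that covers both and prove that it is decidable.

\subsection{Organizations and Requirements}

An {\em organization} $O$ specifies a set of voters and, for each voter $a$, the set $O(a)$ of agents whose information she can use. A {\em protocol} tells each voter how to vote as a function of this information. Formula $\Hh_O\theta$ says that some protocol for $O$ meets {\em requirement} $\theta$.

Inside a requirement, $\K_C$ is distributed knowledge and $\N$ means ``after one step of the protocol''. Greatest fixed points give common knowledge, ${\sf C}_C\theta=\nu\xi.(\theta\wedge\bigwedge_{a\in C}\K_a\xi)$. The question about the operators is whether
$$w_2\Vdash\Hh_O({\sf C}_{a,b}\N\,\mathit{safe}\wedge\N\,\mathit{vented}).$$
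The answer is no if $O(a)=\{a\}$ and $O(b)=\{b\}$. It becomes yes if $c$ is added to $O(b)$. Several known notions are special cases. In the table below the voters are the members of $C$.

\begin{center}
\begin{tabular}{lll}
\toprule
notion & $O(a)$ & formula\\
\midrule
strategy~\cite{nt18} & $\varnothing$ & $\Hh_O\N\phi$\\
distributed know-how~\cite{nt18} & $\varnothing$ & $\Hh_O\K_C\N\phi$\\
$D$ knows a strategy of $C$~\cite{nt18b} & $\varnothing$ & $\Hh_O\K_D\N\phi$\\
know-how with non-voting informers $I$ & $C\cup I$ & $\Hh_O\K_{C\cup I}\N\phi$\\
common know-how~\cite{ja07} & $\{a\}$ & $\Hh_O{\sf C}_C\N\phi$\\
uniformly maintaining $\phi$~\cite{s04} & $\{a\}$ & $\Hh_O\bigwedge_{a\in C}\K_a\nu\xi.(\phi\wedge\N\xi)$\\
\bottomrule
\end{tabular}
\end{center}

Requirements have no least fixed points, and their protocol-dependent parts cannot be negated. They can demand that a goal be reached within ten steps or be maintained forever. They have no operator for reaching it ``eventually''.

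\subsection{Combining Protocols}

Formula $\K_\varnothing\Hh_O\theta$ asserts a separate protocol for each state, and each of these protocols is defined on the whole system. A voter may consult all of them and base her vote on any function of their advice. In the example, ``open if at least one safe protocol says so'' is a safe protocol that vents wherever any safe protocol does. A decision procedure has to account for every such way of obtaining a new protocol from infinitely many old ones.

We show that one way suffices. The old protocols are ranked, and each voter looks only at the order in which the different kinds of advice {\em first appear} in the ranking. She then follows the highest-ranked protocol of one kind. We call this a priority plan. It is a finite object, which leads to the main result.

\begin{theorem}\label{main}
Fix a finite nonempty set of agents. Validity of the formulae of Definition~\ref{syntax} in all epistemic transition systems is decidable and 2NEXPTIME-complete. The same is true for validity in the systems with any one fixed finite domain of at least two choices.
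\end{theorem}

Systems may be infinite and nondeterministic, as in~\cite{nt18}. A search for small models could not prove the theorem. Some satisfiable formulae have no finite model, and the smallest finite models of others are of non-elementary size (Theorem~\ref{size}). Allowing negation in requirements makes validity undecidable (Theorem~\ref{negation}).

\subsection{Literature Review}

Modal logics of coalition power go back to Pauly~\cite{p02} and to Alur, Henzinger, and Kupferman~\cite{ahk02}. Schobbens~\cite{s04} studied uniform memoryless strategies. Jamroga and {\AA}gotnes~\cite{ja07} let epistemic operators specify the set of states from which one strategy must succeed. Huang and van der Meyden~\cite{hv18} gave a very expressive epistemic strategy logic and determined the complexity of its model checking. Unrestricted quantification over the local information of agents is known to be undecidable~\cite{emm98}.

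{\AA}gotnes and Alechina~\cite{aa19} obtained completeness and complexity results for coalition logic with group knowledge, where strategies need not be uniform. Complete logics of know-how are known for a single agent~\cite{fhlw17} and for coalitions with distributed knowledge~\cite{nt17,nt18,nt18b,lw25}. These logics do not express the coordination problem above.

The closest technical results concern containment of existential second-order sentences. Containment is decidable for the logic MMSNP~\cite{fv98} and is 2NEXPTIME-complete~\cite{bl16}. Barsukov, Pinsker, and Rydval~\cite{bpr25} extended this to guarded sentences by Ramsey theory. Those results compare two sentences that use finitely many colors. Here there is a second-order witness for each state, the quantifiers are nested under negation, and votes range over a set of any size.

We borrow several ideas. The use of Ramsey theory to make an arbitrary function depend only on order appears in~\cite{ns95,bpt13,bpr25}. Elimination of types is due to Pratt~\cite{p79}. Votes that carry a key, and the derivation of nontermination from a false modal formula, come from~\cite{nt18}. Theorem~\ref{size} rests on the Cole--Vishkin color reduction~\cite{cv86} and on the Ramsey argument for Linial's lower bound~\cite{l92}.

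\subsection{Outline}

Section~\ref{semantics section} defines the logic. Section~\ref{calculus section} introduces a calculus with one inference rule, and Section~\ref{example section} illustrates it. Sections~\ref{soundness section} and~\ref{completeness section} prove its soundness and completeness. Section~\ref{complexity section} proves Theorem~\ref{main} and the two negative results. Section~\ref{conclusion section} concludes.

\section{Syntax and Semantics}\label{semantics section}

Let $\A$ be a fixed finite nonempty set of agents. Its subsets are called coalitions. We write $[n]$ for $\{1,\dots,n\}$. The models are those of~\cite{nt18}.

\begin{definition}
A presystem $(W,\{\sim_a\}_{a\in\A},V,M,\pi)$ consists of a set of states $W$, equivalence relations $\sim_a$ on $W$, a nonempty domain of choices $V$, a mechanism $M\subseteq W\times V^\A\times W$, and a valuation $\pi$ of propositional variables. It is an epistemic transition system, or just a system, if for all $w\in W$ and $s\in V^\A$ some $w'$ satisfies $(w,s,w')\in M$.
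\end{definition}

Let $w\sim_Cw'$ mean that $w\sim_aw'$ for all $a\in C$. Thus, $\sim_\varnothing$ relates all states.

\begin{definition}
An organization is a partial function $O$ from agents to coalitions. The elements of $\dom O$ are its voters. A protocol $\sigma$ for $O$ gives each voter $a$ a function $\sigma_a:W\to V$ that is constant on the classes of $\sim_{O(a)}$.
\end{definition}

\begin{definition}\label{syntax}
Formulae $\phi$ and requirements $\theta$ are given by the grammar
\begin{align*}
\phi&::=p\mid\neg\phi\mid\phi\to\phi\mid\Hh_O\theta,\\
\theta&::=\phi\mid\theta\wedge\theta\mid\theta\vee\theta\mid\K_C\theta\mid\N_C\theta\mid\xi\mid\nu\xi.\theta,
\end{align*}
where $\xi$ is a fixed-point variable, and $\theta$ in $\Hh_O\theta$ has no free fixed-point variables.
\end{definition}

\begin{definition}
In a presystem, relation $w\Vdash\phi$ has the usual clauses for $p$, $\neg$, and $\to$. We let $w\Vdash\Hh_O\theta$ if $w,\sigma\Vdash\theta$ for some protocol $\sigma$ for $O$, where
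\begin{enumerate}
\item $w,\sigma\Vdash\phi$ if $w\Vdash\phi$, and $\wedge$ and $\vee$ have their usual meaning,
\item $w,\sigma\Vdash\K_C\theta$ if $w',\sigma\Vdash\theta$ whenever $w\sim_Cw'$,
\item $w,\sigma\Vdash\N_C\theta$ if $w',\sigma\Vdash\theta$ whenever $(w,s,w')\in M$ and $s_a=\sigma_a(w)$ for all $a\in C\cap\dom O$,
\item variables denote sets of states, and $\nu\xi.\theta$ denotes the greatest fixed point of the monotone operator that $\theta$ defines for the given $\sigma$.
\end{enumerate}
A formula is valid if it holds in every state of every system.
\end{definition}

In $\N_C$ only the voters in $C$ are assumed to comply. We write $\N$ for $\N_\A$. A requirement $\theta$ written in place of a formula stands for $\Hh_\varnothing\theta$, where $\varnothing$ is the organization without voters.

The {\em closure} $\cl(\theta)$ of a closed requirement is the least set that contains $\theta$, contains the arguments of each of its members of the form $\chi\wedge\chi'$, $\chi\vee\chi'$, $\K_C\chi$, or $\N_C\chi$, and contains the unfolding $\chi[\nu\xi.\chi/\xi]$ of each member $\nu\xi.\chi$. Formulae are not decomposed. As usual, $|\cl(\theta)|$ is at most the length of $\theta$.

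\begin{definition}
Let $t$ be a set of formulae. A set $\Gamma$ of closed requirements is $t$-saturated if all formulae in $\Gamma$ belong to $t$, and $\Gamma$ contains both arguments of each of its conjunctions, an argument of each of its disjunctions, the argument of each member $\K_C\chi$, and the unfolding of each of its fixed points.
\end{definition}

\begin{lemma}\label{marking}
Let $\sigma$ be a protocol for $O$ in a presystem. Suppose that each state $w$ is assigned a set $\Delta(w)$ that is $\{\phi\mid w\Vdash\phi\}$-saturated, and that
\begin{enumerate}
\item if $\K_C\chi\in\Delta(w)$ and $w\sim_Cw'$, then $\chi\in\Delta(w')$,
\item if $\N_C\chi\in\Delta(w)$, $(w,s,w')\in M$, and $s_a=\sigma_a(w)$ for all $a\in C\cap\dom O$, then $\chi\in\Delta(w')$.
\end{enumerate}
Then $w,\sigma\Vdash\chi$ for all $w$ and all $\chi\in\Delta(w)$.
\end{lemma}
\begin{proof}
Let $|\chi|=\{w\mid\chi\in\Delta(w)\}$. We show by induction on a possibly open requirement $\chi$ that, for each substitution $e$ of closed requirements for its free variables, $\chi$ holds throughout $|\chi e|$ when each variable $\xi$ denotes $|e(\xi)|$. All cases except $\nu$ are immediate from the assumptions. Let $\zeta=(\nu\xi.\chi)e$. By saturation and the induction hypothesis, $\chi$ holds throughout $|\zeta|$ when $\xi$ denotes $|\zeta|$. Thus, $|\zeta|$ is a post-fixed point, and so it lies inside the greatest fixed point.
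\end{proof}

\section{Axiom and Inference Rule}\label{calculus section}

Fix a formula $\phi_0$. Let $\eta_0=\Hh_{O_0}\N\bot$, where $O_0(a)=\varnothing$ for all $a\in\A$. Protocols for $O_0$ are constant vote profiles. Hence, a presystem is a system if and only if $\eta_0$ is false in all its states.

Let $\Sigma$ be the set of formulae that occur, at any depth, in $\phi_0$ or $\eta_0$. Let $\mathcal O$ be the set of organizations in them, and let $\Cl$ be the union of the sets $\cl(\theta)$ for $\Hh_O\theta\in\Sigma$.

\subsection{Dossiers}

A {\em type} is a set $t\subseteq\Sigma\setminus\{\eta_0\}$ that, viewed as a truth assignment on $\Sigma$, respects $\neg$ and $\to$. A {\em card} is a pair $c=(O_c,\Gamma_c)$ with $O_c\in\mathcal O$ and $\Gamma_c\subseteq\Cl$.

\begin{definition}\label{dossier}
A dossier $(t,S)$ consists of a type $t$ and a nonempty set of cards $S$ such that $\Gamma_c$ is $t$-saturated for each $c\in S$, and for each $\Hh_O\theta\in t$ there is a card $(O,\Gamma)\in S$ with $\theta\in\Gamma$.
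\end{definition}

In a system, an {\em adviser} is a pair $i=(O_i,\sigma^i)$ of an organization in $\mathcal O$ and a protocol for it. Its card at state $w$ is $(O_i,\{\chi\in\Cl\mid w,\sigma^i\Vdash\chi\})$. The {\em dossier of} $w$ consists of $t_w=\{\phi\in\Sigma\mid w\Vdash\phi\}$ and the set of the cards of all advisers at $w$. It satisfies Definition~\ref{dossier}.

\subsection{Tables}

Fix a set of dossiers $\Q$ and a dossier $q=(t_0,S)\in\Q$. Informally, $q$ is the dossier of the state $w$ at which a new protocol is being designed.

An {\em array} of width $n$ over an alphabet $Z$ is a function $g:S\times[n]\to Z$. Position $(c,j)$ lies in row $c$. It is {\em leading} if its letter does not occur earlier in that row. The list of a word consists of its distinct letters in the order of their first occurrence. By $\lst(g)$ we denote the tuple of the lists of the rows of $g$.

A table describes a state $v$ relative to $w$. Row $c$ represents the advisers whose card at $w$ is $c$, and a set $E$ names the agents who cannot tell $v$ from $w$. Since $w$ is fixed when the protocol is designed, a group $B$ can also combine its own information at $v$ with the information that other agents have at $w$. Hints record the results.

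Formally, a {\em hint} is a pair $(B,\K_D\chi)$ with $\K_D\chi\in\Cl$ and $\varnothing\ne B\subseteq D$. A {\em record} is a pair of a subset of $\Cl$ and a set of hints. Let $R$ be the set of records, and let $m=|R|^2$.

\begin{definition}\label{table}
A table of width $n$ is a triple $x=(t,E,g)$, where $E\subseteq\A$ and $g$ is an array of width $n$ over $R$, written $g(\alpha)=(\Gamma_x(\alpha),\Lambda_x(\alpha))$, such that
\begin{itemize}
\item[(T1)] $(t,\{(O_c,\Gamma_x(c,j))\mid c\in S,\ j\in[n]\})\in\Q$,
\item[(T2)] for each position $\alpha=(c,j)$ and each $\K_D\chi\in\Cl$,
$$\K_D\chi\in\Gamma_x(\alpha)\iff
\begin{cases}
\K_D\chi\in\Gamma_c,&\text{if }D\subseteq E,\\
(D\setminus E,\K_D\chi)\in\Lambda_x(\alpha),&\text{otherwise.}
\end{cases}$$
\end{itemize}
\end{definition}

We write $E_x$ for the second component of $x$. The {\em root table} has $t=t_0$ and $E=\A$. Each record in its row $c$ consists of $\Gamma_c$ and all hints $(B,\K_D\chi)$ with $\K_D\chi\in\Gamma_c$.

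The {\em view} of coalition $C$ is $x|C=(E\cap C,\,g|C)$, where
$$(g|C)(\alpha)=(\varnothing,\{(B,\K_D\chi)\in\Lambda_x(\alpha)\mid B\subseteq C\}).$$
Note that $x|C$ determines $x|B$ for every $B\subseteq C$.

\subsection{Priority Plans}

Let $\Hh_O\theta\in\Sigma$, and suppose that each voter $a$ of $O$ selects a position $P_a(x)$ in each table $x$ of width $m$. Agent $a$ {\em follows} position $\alpha=(c,j)$ at $x$ if
$$a\in\dom O\cap\dom O_c,\qquad P_a(x)=\alpha,\qquad O_c(a)\subseteq O(a)\cup E_x.$$
The last condition says that she has enough information to carry out the advice. We write $x\to_Cy$ if the following holds for each position $\alpha=(c,j)$ and each $\N_D\chi\in\Gamma_x(\alpha)$: if every agent in $D\cap\dom O_c$ belongs to $C$ and follows $\alpha$ at $x$, then $\chi\in\Gamma_y(\alpha)$.

\begin{definition}\label{plan}
A priority plan for $\Hh_O\theta$ at $q$ over $\Q$ assigns to each table $x=(t,E,g)$ of width $m$ a set $\Delta(x)\subseteq\cl(\theta)$ and positions $P_a(x)$, for $a\in\dom O$, so that
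\begin{itemize}
\item[(P1)] $\Delta(x)$ is $t$-saturated, depends only on $t$, $E$, and $\lst(g)$, and contains $\theta$ if $x$ is the root table,
\item[(P2)] $P_a(x)$ is a leading position of $g|O(a)$, and its row and its letter in this array depend only on $E\cap O(a)$ and $\lst(g|O(a))$,
\item[(P3)] if $\K_C\chi\in\Delta(x)$ and $x|C=y|C$, then $\chi\in\Delta(y)$,
\item[(P4)] if $\N_C\chi\in\Delta(x)$ and $x\to_Cy$, then $\chi\in\Delta(y)$.
\end{itemize}
\end{definition}

Our calculus derives sets of dossiers. A set $\Q$ is read as ``the dossier of every state is in $\Q$''.
\begin{enumerate}
\item Axiom: the set of all dossiers.
\item Priority rule: from $\Q$ infer $\Q\setminus\{q\}$, if $q=(t_0,S)\in\Q$ and some formula $\Hh_O\theta\in\Sigma\setminus t_0$ has a priority plan at $q$ over $\Q$.
\end{enumerate}
We write $\vdash\phi_0$ if there is a derivable set $\Q$ such that $\phi_0\in t$ for all $(t,S)\in\Q$.

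\section{Derivation Example}\label{example section}

We derive the Epistemic Determinicity axiom of~\cite{nt18}. Let $O$ have the set of voters $C$, with $O(a)=\varnothing$ for each $a\in C$.

\begin{lemma}
$\vdash\Hh_O\K_C\N(\phi\to\psi)\to(\K_C\Hh_\varnothing\N\phi\to\Hh_O\K_C\N\psi)$.
\end{lemma}
\begin{proof}
It suffices to remove each dossier whose type contains the two premises but not the conclusion. Let cards $c$ and $c'$ witness the premises, as in Definition~\ref{dossier}. Let each voter select position $(c,1)$. Put $\K_C\N\psi$ and $\N\psi$ into $\Delta(x)$ if $C\subseteq E_x$. Put $\psi$ there if it belongs to the type of $x$. Conditions (P1)--(P3) are immediate.

For (P4), let $C\subseteq E_x$ and $x\to_\A y$. By (T2) and saturation, $\N(\phi\to\psi)\in\Gamma_x(c,1)$. All voters follow this position, so the type of $y$ contains $\phi\to\psi$. Similarly, row $c'$ shows that the type of $x$ contains $\Hh_\varnothing\N\phi$. By (T1), some position whose organization has no voters carries $\N\phi$. Thus, the type of $y$ contains $\phi$, and hence $\psi$.
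\end{proof}

\section{Soundness}\label{soundness section}

\begin{lemma}\label{execution}
Suppose that all states of a system have dossiers in $\Q$ and that state $w$ has dossier $q$. If $\Hh_O\theta$ has a priority plan at $q$ over $\Q$, then $w\Vdash\Hh_O\theta$.
\end{lemma}
\begin{proof}
Well-order the set of all advisers and divide it into rows according to their cards at $w$. For a state $v$, let $E_v=\{a\mid v\sim_aw\}$. The record $r_v(i)$ of adviser $i$ consists of the set $\{\chi\in\Cl\mid v,\sigma^i\Vdash\chi\}$ and all hints $(B,\K_D\chi)$ for which some state $u$ satisfies
\begin{equation}\label{hint}
u\sim_Bv,\qquad u\sim_{D\setminus B}w,\qquad u,\sigma^i\Vdash\K_D\chi.
\end{equation}

Consider two states $v$ and $v'$. In each row, keep the least adviser with each occurring value of the pair $(r_v(i),r_{v'}(i))$. At most $m$ advisers are kept. Write them in increasing order and repeat the last one to fill $m$ positions. Let $i(\alpha)$ be the adviser at position $\alpha$, and put
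$$x=(t_v,E_v,\alpha\mapsto r_v(i(\alpha))),\qquad y=(t_{v'},E_{v'},\alpha\mapsto r_{v'}(i(\alpha))).$$

Both triples are tables. Condition (T1) holds for $x$ because every card at $v$ is represented. For (T2), if $D\subseteq E_v$, then $v\sim_Dw$. Otherwise, for $B=D\setminus E_v$, the first two conditions in~(\ref{hint}) say exactly that $u\sim_Dv$. The argument for $y$ is the same. Also, by~(\ref{hint}),
\begin{equation}\label{same view}
v\sim_Cv'\quad\text{implies}\quad x|C=y|C.
\end{equation}

The lists of the array of $x$ and of its views equal the lists of first occurrences along the full well-ordered rows. So they do not depend on $v'$. By (P1), we may define $\Delta(v)=\Delta(x)$. By (P2), $i(P_a(x))$ is the least adviser with a prescribed letter in a prescribed full row. It too is independent of $v'$, and we denote it by $i_a(v)$. By symmetry, $\Delta(v')=\Delta(y)$ and $i_a(v')=i(P_a(y))$. By~(\ref{same view}) and (P2), function $i_a$ is constant on the classes of $\sim_{O(a)}$.

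We now define a protocol $\tau$. Let $i=i_a(v)$. If $a\in\dom O_i$ and some state $u$ satisfies
$$u\sim_{O_i(a)\cap O(a)}v\qquad\text{and}\qquad u\sim_{O_i(a)\setminus O(a)}w,$$
then let $\tau_a(v)=\sigma^i_a(u)$. All such states $u$ are related by $\sim_{O_i(a)}$, so this value is well defined. Otherwise, let $\tau_a(v)$ be a fixed element of $V$. The definition depends only on the $\sim_{O(a)}$-class of $v$. Thus, $\tau$ is a protocol for $O$. If $a$ follows $\alpha$ at $x$, then we can take $u=v$, and so
\begin{equation}\label{follow}
\tau_a(v)=\sigma^{i(\alpha)}_a(v).
\end{equation}

It remains to check the assumptions of Lemma~\ref{marking} for $\tau$. Saturation follows from (P1). The first condition follows from~(\ref{same view}) and (P3). For the second, let $(v,s,v')\in M$, where $s_a=\tau_a(v)$ for all $a\in C\cap\dom O$. By (P4), it suffices to show $x\to_Cy$. Suppose that $\N_D\chi\in\Gamma_x(\alpha)$ and that all agents in $D\cap\dom O_{i(\alpha)}$ belong to $C$ and follow $\alpha$. By~(\ref{follow}), their votes in $s$ are those of $\sigma^{i(\alpha)}$. Hence, $v',\sigma^{i(\alpha)}\Vdash\chi$, that is, $\chi\in\Gamma_y(\alpha)$.

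For $v=w$, table $x$ is the root table. Therefore, $\theta\in\Delta(w)$ and $w,\tau\Vdash\theta$.
\end{proof}

\begin{theorem}\label{soundness}
If $\vdash\phi_0$, then $\phi_0$ is valid.
\end{theorem}
\begin{proof}
By Lemma~\ref{execution} and induction on derivations, each derivable set contains the dossiers of all states of all systems.
\end{proof}

\section{Completeness}\label{completeness section}

\begin{theorem}\label{completeness}
If $\phi_0$ is valid, then $\vdash\phi_0$.
\end{theorem}

We construct a system so rich that every protocol behaves like a priority plan on some part of it.

\subsection{A Ramsey Lemma}

We use the following form of the Graham--Rothschild theorem~\cite{gr71}. {\em For all positive integers $k\le\ell$ and $r$ there is $n$ such that, for every $r$-coloring of the partitions of $[n]$ into $k$ blocks, some partition of $[n]$ into $\ell$ blocks has all its $k$-block coarsenings of one color.}

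A {\em contraction} is a surjection $\rho:S\times[n]\to S\times[\ell]$ that keeps each position in its row.

\begin{lemma}\label{ramsey}
For all finite nonempty sets $S,Z$ and positive integers $\ell,r$ there is $n$ with the following property. Let the arrays $S\times[n]\to Z$ be colored with $r$ colors, and let at most $r$ functions $F$ from these arrays to $S\times[n]$ be given. Then there is a contraction $\rho$ such that, for arrays $g:S\times[\ell]\to Z$,
\begin{enumerate}
\item the color of $g\circ\rho$ depends only on $\lst(g)$,
\item for each $F$, position $\rho(F(g\circ\rho))$ is leading in $g$, and its row and letter depend only on $\lst(g)$.
\end{enumerate}
\end{lemma}
\begin{proof}
{\em Item 1 for one row.} A word is determined by its list and by the partition of its positions according to their letters. Color a $k$-block partition by the function that maps each list of length $k$ to the color of the resulting word. Apply the Graham--Rothschild theorem successively for all $k\le\min(|Z|,\ell)$. This gives an $\ell$-block partition whose $k$-block coarsenings have one color for each such $k$. Number its blocks in the order of their least elements, and let $\rho$ map block $j$ to $j$. Then $g\circ\rho$ has the same list as $g$, and its partition is one of these coarsenings.

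{\em Item 1 in general.} View an array of width $n$ as a word over $Z^S$. Order $S\times[\ell]$ row after row. The one-row case gives a surjection $\rho':[n]\to S\times[\ell]$. For an array $g$ of width $\ell$, define a word $\hat g:S\times[\ell]\to Z^S$ by letting $\hat g(c',j)(c)$ be $g(c,j)$ if $c=c'$ and $g(c,1)$ otherwise. The list of each segment $\hat g(c',\cdot)$, and hence the list of $\hat g$, is determined by $\lst(g)$. Let $\rho(c,k)=\rho'(k)$ if $\rho'(k)$ lies in row $c$, and $\rho(c,k)=(c,1)$ otherwise. Then $\rho$ is a contraction, and the word $\hat g\circ\rho'$ is the array $g\circ\rho$.

{\em Both items.} Color an array $(g',h')$ over $Z\times\{0,1\}$ by the color of $g'$ together with, for each $F$, the row of $F(g')$ and the values $g'(F(g'))$ and $h'(F(g'))$. The number of colors is independent of $n$. Item 1 for width $2\ell$ gives a contraction $\rho'$. Let $\delta(c,j)=(c,\lceil j/2\rceil)$ and $\rho=\delta\circ\rho'$. Since $\lst(g\circ\delta)=\lst(g)$, the arrays $(g\circ\delta,0)$ give item 1 and the statement about rows and letters.

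Let $\alpha=\rho'(F(g\circ\rho))$, and suppose that $\delta(\alpha)$ is not leading in $g$. Let $\alpha'$ be the other position with the same image under $\delta$. Let $h$ and $h'$ be the indicator functions of $\alpha$ and $\alpha'$. These two positions are adjacent, and their letter in $g\circ\delta$ occurs before both. Thus, $(g\circ\delta,h)$ and $(g\circ\delta,h')$ have equal lists. By the choice of $\rho'$, we get $h(\alpha)=h'(\alpha)$, which is false.
\end{proof}

\subsection{Codes}

Coalition $B$ must be able to recover its view $x|B$ from the information of its members, but smaller coalitions must gain nothing useful from their parts of it. The codes below achieve this. Fix $\Q$, $q$, and a width $n$.

A {\em symbol} is a pair $\kappa=(B,x|B)$, where $x$ is a table of width $n$ and $\varnothing\ne B\subseteq\A\setminus E_x$. For $B'\subseteq B$, the {\em column} $\langle\kappa,B'\rangle$ is the tuple indexed by $\A$ that has $\kappa$ at the agents in $B'$ and $0$ elsewhere. It is {\em complete} if $B'=B$ and {\em incomplete} otherwise. The all-zero tuple counts as an incomplete column.

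The word $\omega(x)$ begins with all incomplete columns of all symbols, in an order independent of $x$. It continues with the complete columns of the symbols $(B,x|B)$ for the nonempty sets $B\subseteq\A\setminus E_x$, in a fixed order of coalitions. A {\em code} of $x$ is any finite word with the same set of columns as $\omega(x)$. For a word $z$ of columns, $z_a$ is the word of its entries at agent $a$, and $z\res B$ is obtained by replacing the entries outside $B$ with $0$.

\begin{lemma}\label{codes}
Let $x,y$ be tables of width $n$, and let $B$ be disjoint from $E_x\cup E_y$.
\begin{enumerate}
\item If $B\ne\varnothing$ and codes $z,z'$ of $x,y$ satisfy $z\res B=z'\res B$, then $x|B=y|B$.
\item If $x|B=y|B$, then $\omega(x)\res B$ and $\omega(y)\res B$ have the same list.
\end{enumerate}
\end{lemma}
\begin{proof}
For item 1, let $\kappa=(B,x|B)$. Word $z$, and hence $z'$, has a column with $\kappa$ at all agents in $B$. Only the complete column of $\kappa$ has this property. It occurs in a code of $y$ only if $\kappa=(B,y|B)$.

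For item 2, note that a complete column $\langle\kappa,B'\rangle$ with $B'\nsubseteq B$ restricts to the incomplete column $\langle\kappa,B'\cap B\rangle$. That column already occurs in the restriction of the common initial segment. The complete columns with $B'\subseteq B$ are the same in the two words and appear in the same order.
\end{proof}

\subsection{Canonical Epistemic Transition System}

Let $\Q$ be a set of dossiers to which the Priority rule cannot be applied, and let $q_0\in\Q$. States are triples $(t,f,\id)$. Here $f$ maps $\mathbb N$ to cards and takes each of its values infinitely often, $(t,f(\mathbb N))\in\Q$, and $\id$ assigns a {\em name} to each agent. Two states are related by $\sim_a$ if they give $a$ the same name.

We start with one state such that $(t,f(\mathbb N))=q_0$ and extend the set of states in countably many steps.

\begin{definition}\label{extension}
Let $w=(t_0,f,\id)$ be a state, $S=f(\mathbb N)$, and $n\ge1$. The step for $(w,n)$ chooses a new label $\lambda$ and a function $\pos:\mathbb N\to S\times[n]$ such that $\pos(i)$ lies in row $f(i)$ and each position has infinitely many preimages. For each table $x=(t,E,g)$ of width $n$ for the dossier $(t_0,S)$, and each code $z$ of $x$, it adds the state $w[x,z]=(t,f',\id')$, where
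$$f'(i)=(O_{f(i)},\Gamma_x(\pos(i))),\qquad
\id'_a=\begin{cases}\id_a,&\text{if }a\in E,\\(\lambda,z_a),&\text{otherwise.}\end{cases}$$
\end{definition}

These triples are states by (T1). For the root table, $w[x,z]=w$. We schedule the steps so that each pair $(w,n)$ is eventually treated, and let $W$ be the resulting set of states. The organization in the $i$-th card is the same in all states, and we call it $O_i$. We write $t_v$, $\Gamma_v(i)$, and $\id_v$ for the type of state $v$, the set in its $i$-th card, and its tuple of names.

\begin{lemma}\label{coherence}
If $v\sim_Dv'$ and $\K_D\chi\in\Cl$, then $\K_D\chi\in\Gamma_v(i)$ iff $\K_D\chi\in\Gamma_{v'}(i)$.
\end{lemma}
\begin{proof}
We use induction on the steps. If a new state $w[x,z]$ has $D\subseteq E_x$, then it is $\sim_D$-related to $w$ and, by (T2), agrees with $w$ on $\K_D\chi$. So it can be replaced with $w$. In the remaining case, say, $v=w[x,z]$ and $B=D\setminus E_x\ne\varnothing$. Since label $\lambda$ is new, $v'$ is a state $w[y,z']$ of the same step, $D\setminus E_y=B$, and $z\res B=z'\res B$. Lemma~\ref{codes} gives $x|B=y|B$, and (T2) finishes the proof.
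\end{proof}

A {\em key} is the restriction of a tuple of names to a coalition, or an extra element $*$. Let $V$ be the set of pairs of a natural number and a key. For $a\in\dom O_i$, put
$$\sigma^i_a(v)=(i,\ \id_v\res O_i(a)).$$
Then $\sigma^i$ is a protocol for $O_i$. The key will prevent a voter from following it without the information that it requires.

\begin{definition}\label{mechanism}
Let $(v,s,v')\in M$ if the following holds for each $i\in\mathbb N$ and each $\N_D\chi\in\Gamma_v(i)$: if $s_a=\sigma^i_a(v)$ for all $a\in D\cap\dom O_i$, then $\chi\in\Gamma_{v'}(i)$. Let $\pi(p)=\{v\mid p\in t_v\}$.
\end{definition}

This defines a presystem. We show in Section~\ref{final} that it is a system.

\subsection{From Protocols to Plans}

The next lemma applies Lemma~\ref{ramsey} twice. The first application removes the dependence of a protocol on codes. The second makes it depend on tables only through their lists.

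\begin{lemma}\label{extraction}
Let $\Hh_O\theta\in\Sigma$. Suppose that each formula $\psi\in\cl(\theta)$ holds exactly in the states $v$ with $\psi\in t_v$. If $\Hh_O\theta$ holds in $w=(t_0,f,\id)$, then it has a priority plan at $(t_0,f(\mathbb N))$ over $\Q$.
\end{lemma}
\begin{proof}
Let $\sigma$ be a protocol for $O$ with $w,\sigma\Vdash\theta$. Put $\Theta(v)=\{\chi\in\cl(\theta)\mid v,\sigma\Vdash\chi\}$. By the assumption, this set is $t_v$-saturated.

Let $r$ be at least $|\A|2^{|\A|}$ and at least the number of partial functions from pairs $(t,E)$ of a type and a coalition to subsets of $\cl(\theta)$. Take $n$ from Lemma~\ref{ramsey} for $S=f(\mathbb N)$, alphabet $R$, width $m$, and this $r$. Consider the step for $(w,n)$, with its label $\lambda$ and function $\pos$.

Suppose that the vote $\sigma_a(v)$ has first component $i$. Put $J_a(v)=\pos(i)$. Call $a$ {\em obedient} at $v$ if $a\in\dom O_i$ and $\sigma_a(v)=\sigma^i_a(v)$. The {\em $C$-report} of $v$ consists of the members of $\Theta(v)$ of the form $\K_C\chi$ and the tuple of positions $J_a(v)$ of the voters with $O(a)=C$. It depends only on the names that $v$ gives to $C$, and it has finitely many possible values.

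\begin{claim}\label{selection}
One can choose a state $v_x=w[x,z_x]$ for each table $x$ of width $n$ so that
\begin{itemize}
\item[(a)] if $x|C=y|C$, then $v_x$ and $v_y$ have the same $C$-report,
\item[(b)] if $a\in\dom O\cap\dom O_i$ and $\sigma_a(v_x)=\sigma^i_a(v_x)$, then $O_i(a)\subseteq O(a)\cup E_x$.
\end{itemize}
\end{claim}
\noindent{\sc Proof of Claim.}
Color each word $z$ of columns by the following data.
\begin{itemize}
\item For all $E\subseteq C\subseteq\A$: the $C$-report of the states that have names $\id_a$ for $a\in E$ and $(\lambda,z_a)$ for $a\in C\setminus E$, or a mark that there are no such states.
\item For each table $x$ of which $z$ is a code: the set of voters obedient at $w[x,z]$.
\end{itemize}
The number of colors is bounded independently of the length of $z$. Let $\ell$ exceed the lengths of all words $\omega(x)$, and let $\omega^+(x)$ be $\omega(x)$ padded with zero columns to length $\ell$. Lemma~\ref{ramsey} for one row gives a surjection $\rho_0$ onto $[\ell]$ such that the color of $z\circ\rho_0$ depends only on the list of $z$. Let $z_x=\omega^+(x)\circ\rho_0$. This is a code of $x$.

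For (a), let $B=C\setminus E_x=C\setminus E_y$. By Lemma~\ref{codes}, words $\omega^+(x)\res B$ and $\omega^+(y)\res B$ have the same list. Hence, $z_x\res B$ and $z_y\res B$ have the same color. The components of these colors for the pair $C\cap E_x\subseteq C$ are the $C$-reports of $v_x$ and $v_y$.

For (b), suppose that $b\in O_i(a)\setminus(O(a)\cup E_x)$. Replace the last column of $\omega^+(x)$, which is zero, with the complete column of $(\{b\},x|\{b\})$. The list does not change. Composing with $\rho_0$ gives a code $z'$ of $x$ of the same color as $z_x$. So $a$ is obedient at $v'=w[x,z']$. States $v_x$ and $v'$ differ exactly in the name of $b$. Since $b\notin O(a)$, we have $\sigma_a(v')=\sigma_a(v_x)$. Thus, $\sigma^i_a(v')=\sigma^i_a(v_x)$. But the keys of these two votes differ, because $b\in O_i(a)$. This proves the claim.
\medskip

Color an array $g$ of width $n$ over $R$ by the partial function that maps $(t,E)$ to $\Theta(v_x)$ whenever $x=(t,E,g)$ is a table. For each voter $a$ and each $E'\subseteq O(a)$, let $F_{a,E'}(h)=J_a(v_x)$ if $(E',h)=x|O(a)$ for some table $x$. This is well defined by Claim~\ref{selection}(a). On other arrays $h$, define $F_{a,E'}$ arbitrarily. Let $\rho:S\times[n]\to S\times[m]$ be the contraction given by Lemma~\ref{ramsey}.

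If $x=(t,E,g)$ is a table of width $m$, then $x\rho=(t,E,g\circ\rho)$ is a table of width $n$, and $(x\rho)|C=(E\cap C,(g|C)\circ\rho)$. Define
$$\Delta(x)=\Theta(v_{x\rho}),\qquad P_a(x)=\rho(J_a(v_{x\rho})).$$
Conditions (P1) and (P2) follow from the two items of Lemma~\ref{ramsey} and from the equality $v_{x\rho}=w$ for the root table. For (P3), Claim~\ref{selection}(a) gives $\K_C\chi\in\Delta(y)$, and so $\chi\in\Delta(y)$.

For (P4), let $\N_C\chi\in\Delta(x)$ and $x\to_Cy$. Put $v=v_{x\rho}$ and $v'=v_{y\rho}$. Let $s_a=\sigma_a(v)$ for $a\in C\cap\dom O$, and let $s_a=(0,*)$ for all other agents. It suffices to prove that $(v,s,v')\in M$.

Suppose that $\N_D\chi'\in\Gamma_v(i)$ and $s_a=\sigma^i_a(v)$ for all $a\in D\cap\dom O_i$. Let $\alpha=\rho(\pos(i))$. The organization of its row is $O_i$, and $\Gamma_v(i)=\Gamma_x(\alpha)$. No agent $a\in D\cap\dom O_i$ uses key $*$, so each of them belongs to $C\cap\dom O$ and has $\sigma_a(v)=\sigma^i_a(v)$. Hence, $P_a(x)=\alpha$, and $a$ follows $\alpha$ at $x$ by Claim~\ref{selection}(b). Now $x\to_Cy$ gives $\chi'\in\Gamma_y(\alpha)=\Gamma_{v'}(i)$, as Definition~\ref{mechanism} demands.
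\end{proof}

\begin{lemma}\label{truth}
For all $\phi\in\Sigma$ and $w\in W$, we have $w\Vdash\phi$ iff $\phi\in t_w$.
\end{lemma}
\begin{proof}
We use induction on $\phi$. Only the case $\phi=\Hh_O\theta$ needs an argument. The induction hypothesis applies to all formulae in $\cl(\theta)$.

If $\phi\in t_w$, then Definition~\ref{dossier} gives $i$ such that $O_i=O$ and $\theta\in\Gamma_w(i)$. The sets $\Gamma_v(i)\cap\cl(\theta)$ satisfy the assumptions of Lemma~\ref{marking} for $\sigma^i$. This follows from their saturation, the induction hypothesis, Lemma~\ref{coherence}, and Definition~\ref{mechanism}. Thus, $w,\sigma^i\Vdash\theta$.

If $w\Vdash\phi$ and $\phi\notin t_w$, then by Lemma~\ref{extraction} the Priority rule applies to $\Q$. This contradicts the choice of $\Q$.
\end{proof}

\subsection{Completeness: the Final Step}\label{final}

Suppose that $\nvdash\phi_0$. Starting from the axiom, apply the Priority rule as long as possible. The resulting set $\Q$ contains a dossier $q_0$ whose type omits $\phi_0$. Build the canonical presystem for $\Q$ and $q_0$. No type contains $\eta_0$, so by Lemma~\ref{truth} this presystem is a system. By the same lemma, $\phi_0$ is false in its initial state. This proves Theorem~\ref{completeness}.

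\section{Complexity}\label{complexity section}

\subsection{Upper Bound}\label{upper}

Let $k=|\Sigma|+|\Cl|$, which is linear in the length of $\phi_0$. For fixed $\A$, there are $2^{O(k)}$ cards and records. Hence, there are $2^{2^{O(k)}}$ dossiers and tables of width $m$. A derivation has at most one step per dossier. A priority plan can be written down and checked in time $2^{2^{O(k)}}$, since each of its conditions concerns at most two tables. By Theorems~\ref{soundness} and~\ref{completeness}, validity is in 2NEXPTIME. The Ramsey numbers play no part in this algorithm.

\subsection{Fixed Domain of Choices}

Fix a finite nonempty set $V_0$. Take new variables $p_{a,e}$ for $a\in\A$ and $e\in V_0$, read as ``$a$ has just voted $e$''. For a partial profile $s$, let $p_s$ be the conjunction of the variables $p_{a,s_a}$. Let $\Psi$ say that in every state exactly one $p_{a,e}$ holds for each $a$, and that $\Hh_{\{a\mapsto\varnothing\}}\K_\varnothing\N_ap_{a,e}$ holds for all $a$ and $e$. Let translation $^*$ commute with all constructs except
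\begin{align*}
(\Hh_O\theta)^*&=\Hh_O\Big(\theta^*\wedge\K_\varnothing\bigwedge_{a\in\dom O}\ \bigvee_{e\in V_0}\K_{O(a)}\N_ap_{a,e}\Big),\\
(\N_C\theta)^*&=\bigvee_{s\in V_0^{C\cap\dom O}}\Big(\N_\varnothing(\neg p_s\vee\theta^*)\wedge\bigwedge_{a\in C\cap\dom O}\N_ap_{a,s_a}\Big).
\end{align*}
In the second line, $O$ belongs to the nearest enclosing modality $\Hh$.

\begin{lemma}
Formula $\phi$ is valid in the systems with domain $V_0$ iff $\Psi\to\phi^*$ is valid.
\end{lemma}
\begin{proof}
Let system $T$ satisfy $\Psi$. Define $T_0$ by changing its domain to $V_0$ and allowing transition $(w,s,w')$ when $w'$ is a successor of $w$ in $T$ and $w'\Vdash p_s$. The constant votes that witness $\Psi$ show that $T_0$ is a system.

Say that protocol $\sigma$ of $T$ represents protocol $\tau$ of $T_0$ if $w,\sigma\Vdash\N_ap_{a,\tau_a(w)}$ for all states $w$ and voters $a$. Replacing the votes of $\tau$ with the corresponding constant votes yields a representing protocol that meets the extra conjunct in $(\Hh_O\theta)^*$. Conversely, each $\sigma$ that meets this conjunct represents a protocol $\tau$, because $\N_ap_{a,e}$ holds for at most one $e$ in each state. If $\sigma$ represents $\tau$, then only the disjunct of $(\N_C\theta)^*$ that agrees with $\tau$ can hold, and it expresses $\N_C$ of $T_0$. By induction, $\phi^*$ holds in a state of $T$ iff $\phi$ holds in that state of $T_0$. This proves the direction from left to right.

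For the other direction, take a system with domain $V_0$ that falsifies $\phi$. Replace each state $w$ by copies $(w,s)$, $s\in V_0^\A$, that no agent can distinguish. Let each transition under profile $s$ lead to the copy marked $s$, and let $p_{a,e}$ hold there iff $s_a=e$. Protocols and the truth of $\phi$ are unaffected. The new system $T$ satisfies $\Psi$, and $T_0=T$. So it falsifies $\phi^*$.
\end{proof}

Formula $\Psi\to\phi^*$ is at most exponentially longer than $\phi$. Its parameter $k$ is still linear in the length of $\phi$, because $k$ counts repeated parts once and $^*$ commutes with unfolding. Thus, the bound of Section~\ref{upper} applies.

\subsection{Lower Bound}

Fix an agent $a$. Each system defines a labeled graph whose vertices are the classes of $\sim_a$. For a propositional variable $e$, there is an $e$-edge from $X$ to $Y$ if some state of $X$ has a successor in $Y$ that satisfies $e$. Vertex labels are formulae $\K_ar$, which we write simply as $r$. For a separate variable $p$, put
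\begin{gather*}
[e]\theta=\K_a\N_\varnothing(\neg e\vee\theta),\qquad \beta^1=\K_a\N p,\qquad\beta^0=\K_a\N\neg p,\\
\exists\theta=\Hh_{\{a\mapsto\{a\}\}}\theta,\qquad
\mathit{Bits}=\Hh_{\{a\mapsto\varnothing\}}\K_\varnothing\N p\wedge\Hh_{\{a\mapsto\varnothing\}}\K_\varnothing\N\neg p.
\end{gather*}
{\em Graph formulae} are Boolean combinations of labels and formulae $\exists\theta$, where $\theta$ is built from graph formulae, $\beta^0$, $\beta^1$, and fixed-point variables by $\wedge$, $\vee$, $[e]$, $\K_\varnothing$, and $\nu$. On a graph, $[e]$ is the box for $e$-edges and $\beta^\epsilon$ means ``has color $\epsilon$''. Formula $\exists\theta$ means that some $\{0,1\}$-coloring of the vertices makes $\theta$ true.

\begin{lemma}\label{graphs}
In a system satisfying $\mathit{Bits}$, graph formulae have the same meaning as in its graph. For any domain $V$ with $|V|\ge2$, each graph with finitely many labels is the graph of such a system with domain $V$. This system is finite if the graph is.
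\end{lemma}
\begin{proof}
Under any protocol, $\beta^0$ and $\beta^1$ define disjoint sets of vertices. Extending them to a total coloring preserves requirements, which are monotone. By $\mathit{Bits}$, every total coloring comes from a protocol. The first statement follows by induction.

For the second, fix a surjection $V\to\{0,1\}$. The class of vertex $X$ consists of states $(X,e,\epsilon)$, where $e$ is an edge label or a blank and $\epsilon\in\{0,1\}$. Such a state satisfies the labels of $X$, the edge label $e$, and, if $\epsilon=1$, variable $p$. A vote of $a$ with image $\epsilon$ leads from each state of this class to $(X,\text{blank},\epsilon)$ and to $(Y,e,\epsilon)$ for each $e$-edge from $X$ to $Y$. The votes of other agents are ignored.
\end{proof}

It remains to prove that validity of graph formulae is 2NEXPTIME-hard. We use~\cite[Theorem~6.1.2]{bgg97}. For a nondeterministic one-tape machine in a suitable normal form, it gives tiles $0,\dots,T-1$, horizontal and vertical matching relations $R_1,R_2$, and a linear-time map from inputs to words $k_0\dots k_{h-1}$ of tiles with the following property. If the input is accepted, then each square torus whose side exceeds the time and space used by at least two has a tiling whose first row begins with this word. If the input is not accepted, then no such tiling exists on any square torus long enough for the word.

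Let $L=\mathrm{lcm}(1,\dots,2^n)$. By Chebyshev's bound, $L\ge2^{\Omega(2^n)}$. So, for a machine that runs in doubly exponential time, we can take $n$ polynomial in the input length such that $L\ge T,h$ and acceptance is equivalent to the existence of such a tiling of $\mathbb Z_L^2$.

We use edge labels $e_1,e_2,e_3$, $b_1,\dots,b_{2n}$, $c_1,\dots,c_n$ and vertex labels $\mathit{root}$, $r_1,\dots,r_n$. Let $B_j^\epsilon=[b_j]\beta^\epsilon$, read as ``bit $j$ of this vertex is $\epsilon$''. The first $n$ bits encode a number $\mu$, and the others encode a number $\gamma$. For $d\in[3]$, let requirement $\theta_d$ say that
\begin{itemize}
\item all bits are defined, $\gamma\le\mu$, and each $e_k$-successor has the same $\mu$,
\item each $e_k$-successor has second number $\gamma+1\bmod(\mu+1)$ if $k=d$, and $\gamma$ otherwise.
\end{itemize}
It has polynomial size, since each bit of a successor is given by a Boolean formula of polynomial size in the current bits. Let $\mathit{Count}_d=\nu\xi.(\theta_d\wedge\bigwedge_k[e_k]\xi)$, and write $@\theta$ for $\K_\varnothing(\neg\mathit{root}\vee\theta)$.

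Let graph formula $\psi$ say that every vertex has successors under all $b_j$ and $c_j$, that each $c_j$-edge changes $r_j$ and no other $r_i$, and that every vertex satisfies, for each $d\in[3]$,
$$\exists\Big(@\mathit{Count}_d\wedge\bigwedge_{j\le n}\big((r_j\wedge@B^1_j)\vee(\neg r_j\wedge@B^0_j)\big)\Big).$$
Finally, let $\tau_k=[e_3]^k\beta^1\wedge\bigwedge_{l<T,\,l\ne k}[e_3]^l\beta^0$ and
$$\mathit{Tile}=\bigwedge_{j<h}[e_1]^j\tau_{k_j}\wedge\nu\xi.\Big([e_1]\xi\wedge[e_2]\xi\wedge\bigvee_{k<T}\big(\tau_k\wedge\bigwedge_{i=1,2}[e_i]\bigvee_{(k,l)\in R_i}\tau_l\big)\Big).$$

\begin{lemma}
Graph formula $\psi\wedge\mathit{root}\to\exists\mathit{Tile}$ is valid iff $\mathbb Z_L^2$ has a tiling with the given initial word.
\end{lemma}
\begin{proof}
$(\Rightarrow)$ Take $\mathbb Z_L^3$, with $e_d$ adding one to coordinate $d$ and with $\mathit{root}$ at the origin. Give each vertex its own new $b_j$-successor for each $j$, and put all $b_j$-loops on the new vertices. Take one copy of this graph for each value of $r_1,\dots,r_n$, and join corresponding vertices by the required $c_j$-edges. Formula $\psi$ holds because each $\mu+1\le2^n$ divides $L$. On the torus, the requirements $\tau_k$ exclude each other. Thus, a coloring that meets $\mathit{Tile}$ at the origin describes a tiling.

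$(\Leftarrow)$ Let $\psi\wedge\mathit{root}$ hold at vertex $X_0$. Let $U$ be the set of vertices reachable from $X_0$ by the edges $e_1,e_2,e_3$. All values of $r_1,\dots,r_n$ occur in the graph. Hence, for each $\mu<2^n$ and each $d$, there is a map $U\to\mathbb Z_{\mu+1}$ that grows by one along $e_d$ and is unchanged along the other two kinds of edges. Subtract its value at $X_0$. Apply the Chinese remainder theorem to the largest power of each prime that is at most $2^n$. This gives a map $U\to\mathbb Z_L^3$ that preserves the three kinds of edges and sends $X_0$ to the origin. Give color $1$ to a vertex with image $(i,j,k)$ iff the tile at $(i,j)$ is $k$. This coloring meets $\mathit{Tile}$ at $X_0$.
\end{proof}

Together with Lemma~\ref{graphs}, this completes the proof of Theorem~\ref{main}.

\subsection{Two Negative Results}

\begin{theorem}\label{size}
Some satisfiable formula has no finite model. There are also formulae $\psi_k$, of length polynomial in $k$, that have finite models but only models whose number of states is at least a tower of twos of height $k-O(1)$.
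\end{theorem}
\begin{proof}
By Lemma~\ref{graphs}, it suffices to give graph formulae. Formula
$$\K_\varnothing\big(\neg[e]\bot\wedge\exists(\beta^0\wedge[e]\nu\xi.(\beta^1\wedge[e]\xi))\big)$$
says that each vertex has an $e$-successor and lies on no $e$-cycle. This proves the first statement.

For the second, call the vertices with a designated label nodes. Formula $\psi_k$ says that nodes have successors under $b_0,\dots,b_k$, that $e$-successors of nodes are nodes, and that the two conditions below hold. Call a coloring {\em shifting} if all nodes have all $k+1$ bits defined, and bit $j+1$ of each node equals bit $j$ of its $e$-successors for $j<k$. This is expressed by a requirement.
\begin{enumerate}
\item For each node and each $j<k$, some shifting coloring makes its bits $j$ and $j+1$ different.
\item No coloring puts both colors on every $e$-path of six edges that starts at a node.
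\end{enumerate}
The second condition is expressed using $\chi^\epsilon_0=\beta^\epsilon$ and $\chi^\epsilon_{i+1}=\beta^\epsilon\vee[e]\chi^\epsilon_i$.

For a finite model, let the vertices be the elements of $[n]$ and the increasing $(k+1)$-tuples over $[n]$. The tuples are the nodes. Edge $b_j$ leads to entry $j$, and $e$ leads from $(x_0,\dots,x_k)$ to each $(x_1,\dots,x_{k+1})$. All colorings are shifting, so condition 1 holds. For large $n$, condition 2 holds by Ramsey's theorem.

Now consider any model with $s$ vertices. Choose at most $ks$ colorings that witness condition 1. They assign to each node a tuple $(x_0,\dots,x_k)$ of binary strings of length at most $ks$. Adjacent entries differ, and $e$-edges shift the tuple. Replace each adjacent pair $x_j,x_{j+1}$ by the first index at which they differ and the bit of $x_j$ there. The tuples become one entry shorter and keep both properties. After $\log^*(ks)+O(1)$ rounds, at most six values remain~\cite{cv86}. Suppose that this happens within $k-1$ rounds. After round $k-1$ each node carries a pair, and we color it by whether the pair is increasing. This coloring violates condition 2. Hence, $\log^*(ks)\ge k-O(1)$.
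\end{proof}

\begin{theorem}\label{negation}
If closed requirements may be negated inside requirements, then validity is undecidable, even for one agent.
\end{theorem}
\begin{proof}
Let $\langle e\rangle=\neg[e]\neg$. Under $\mathit{Bits}$, requirement $\beta^1$ ranges over all sets of vertices. Demand that every vertex have $e_1$- and $e_2$-successors and satisfy
$$\neg\exists(\langle e_i\rangle\beta^1\wedge\langle e_i\rangle\neg\beta^1)\quad(i=1,2),\qquad
\neg\exists(\langle e_1\rangle\langle e_2\rangle\beta^1\wedge\langle e_2\rangle\langle e_1\rangle\neg\beta^1).$$
This says that $e_1$ and $e_2$ are commuting total functions. With vertex labels for tiles, satisfiability then expresses the existence of a tiling of $\mathbb N^2$, which is undecidable~\cite{b66}.
\end{proof}

\section{Conclusion}\label{conclusion section}

We have shown that reasoning about memoryless protocols with safety requirements is decidable for all organizations, and we have found its exact complexity for a fixed set of agents. The calculus used in the proof operates on dossiers and is not a Hilbert-style axiomatization. We do not know whether the logic remains decidable with least fixed points, over finite systems only, or over deterministic systems only.

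\end{document}
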